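# Optimal Local Linear Convergence of Retraction-Free Decentralized Optimization with Orthogonal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents that minimize an average of smooth non-convex functions over the Stiefel manifold without retractions. Under a local Riemannian Polyak–Łojasiewicz (PŁ) condition, Sun, Chen, Garcia and Shahrampour proved that $O((\kappa^{5/4}/\gamma+\sqrt n\,\kappa/\gamma^2)\log(1/\epsilon))$ iterations give accuracy $\epsilon$, where $\kappa$ is the condition number and $\gamma$ is the spectral gap of the network. Under the same assumptions, we give a retraction-free method that needs $O(\sqrt\kappa\log(1/\epsilon))$ gradient rounds and $O(\sqrt{\kappa/\gamma}\log(1/\epsilon))$ communication rounds, after a transient that does not depend on $\epsilon$. These bounds contain no factor of $n$ and no hidden logarithm, and the minimizers need not be isolated. For a broad class of algorithms, with or without retractions, we prove that both rates are optimal and that the transient is necessary in the worst case, up to a logarithmic factor.

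## I. Introduction

We study the problem

$$
\min_{x\in \mathrm{St}(d,r)} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathrm{St}(d,r)=\{x\in\mathbb R^{d\times r}: x^\top x=I_r\}. \tag{1}
$$

Agent $i$ knows only the smooth, possibly non-convex function $f_i$, and it exchanges messages with its neighbors in a graph. Principal component analysis (PCA) is the standard example. Its minimizers are not isolated, because a basis of the principal subspace can be rotated.

Retraction-free methods solve (1) with matrix products alone and reach feasibility in the limit. Sun, Chen, Garcia and Shahrampour [1] introduced such a method, DRFGT, and proved that it converges linearly near a minimizer that satisfies a Riemannian PŁ condition. To our knowledge, this is the best published linear rate for general objectives in (1). It is far from the rates known for convex problems, as Table I shows.

Two difficulties stand in the way of acceleration. The Hessian at a minimizer may be singular. Also, momentum amplifies consensus errors, and the known remedy for non-convex local functions spends a factor $\log\kappa$ more communication in every iteration [17]. This paper overcomes both.

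**Table I.** Coefficient of $\log(1/\epsilon)$, up to absolute constants. The first row follows from the step size conditions in [1], with the penalty parameter of order $L$.

| Method | Setting | Gradient rounds | Communication rounds |
|---|---|---|---|
| DRFGT [1] | Stiefel, local PŁ | $\kappa^{5/4}/\gamma+\sqrt n\kappa/\gamma^2$ | $\kappa^{5/4}/\gamma+\sqrt n\kappa/\gamma^2$ |
| Mudag [17] | Euclidean, $f$ strongly convex | $\sqrt\kappa$ | $\sqrt{\kappa/\gamma}\,\log\kappa$ |
| **This paper**, upper bound | Stiefel, local PŁ | $\sqrt\kappa$ | $\sqrt{\kappa/\gamma}$ |
| **This paper**, lower bound | Stiefel, local PŁ | $\sqrt\kappa$ | $\sqrt{\kappa/\gamma}$ |

### A. Contributions

- We show that a momentum method keeps its accelerated rate near non-isolated minimizers when its gradient errors are proportional to the *third* difference of the iterates (Lemma IV.2).
- We introduce *dyadic gradient tracking*, which produces errors of this kind with $O(\gamma^{-1/2})$ communication rounds per iteration on average (Lemma IV.3). The local functions need only have Lipschitz gradients.
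- We obtain the rates in Table I from a neighborhood of the same form as in [1] (Theorem IV.5).
- We adapt known Euclidean constructions to give lower bounds on the Stiefel manifold, for both the rate and the transient (Theorem IV.6).

## II. Related Literature

### A. Centralized Methods

The landing algorithm is due to Ablin and Peyré [2], and its local linear convergence was proved in [3]. Xiao and Liu [4] introduced the smooth exact penalty that we use as a merit function.

For $C^2$ functions, Rebjock and Boumal [5] showed that the local PŁ condition is equivalent to an error bound and to the Morse–Bott property. In Euclidean space, local acceleration under PŁ was then proved for the heavy ball method [6] and for Nesterov's method [7]. Those rates are for exact gradients. Global acceleration under PŁ is impossible [8], also over networks [9].

### B. Decentralized Methods

Sublinear rates for (1) are known for gradient tracking [10], [11] and for EXTRA-type methods [12]. For PCA, DeEPCA [13] converges linearly, and Aguié, Even and Massoulié [14] accelerate the decentralized power method. Both analyses are specific to PCA.

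For strongly convex local functions, the optimal communication complexity is of order $\sqrt{\kappa/\gamma}\log(1/\epsilon)$ [15], [16]. Mudag [17] is the closest predecessor of our method. It combines momentum, tracking and repeated mixing, and it requires only the average to be strongly convex. Its authors conjecture that their extra factor $\log\kappa$ can be removed. We avoid this factor in the local regime and do not address their global question.

Several of our tools are standard: Chebyshev mixing [15], gradient tracking and its small-gain analysis [18], frequency-domain analysis of momentum [19], and damping by a gradient correction [20]. Higher-order differences were used for dynamic consensus in [21]. The dyadic pattern of our mixing schedule was suggested by the silver step size schedule [22].

## III. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Frobenius norm and the operator norm it induces, and $\|\cdot\|_2$ for the spectral norm of a matrix. The closed ball of radius $t$ about $x$ is $\mathcal B(x,t)$. For a tuple $\mathbf x=(x_1,\dots,x_n)$, put

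$$
\bar x=\frac1n\sum_i x_i,\qquad \tilde{\mathbf x}=(x_i-\bar x)_i,\qquad \|\mathbf x\|^2=\frac1n\sum_i\|x_i\|^2=\|\bar x\|^2+\|\tilde{\mathbf x}\|^2 .
$$

An $n\times n$ matrix acts on tuples through the agent index. In a *gradient round*, each agent evaluates one local gradient. In a *communication round* of our method, each agent sends one $d\times r$ matrix to its neighbors.

The number $\sigma\in(0,1/32]$ is a sufficiently small absolute constant. The notation $a\lesssim b$ hides an absolute factor that does not depend on $\sigma$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Once $\sigma$ is fixed, $c$ and $C$ denote positive absolute constants.

### B. Optimization on the Stiefel Manifold

The normal space at $u\in\mathrm{St}(d,r)$ is $\{uS:S=S^\top\}$. The Riemannian gradient is the tangent component of the Euclidean gradient:

$$
\operatorname{grad}f(u)=\nabla f(u)-u\operatorname{sym}(u^\top\nabla f(u)).
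$$

The point of the manifold nearest to a full-rank matrix is its polar factor.

### C. Technical Assumptions

**Assumption III.1 (Network).** The mixing matrix $W$ is symmetric, doubly stochastic and supported on the graph. Its second largest singular value is $\sigma_W=1-\gamma<1$.

Let $T_m$ be the Chebyshev polynomial of degree $m=\lceil\gamma^{-1/2}\log(2/\sigma)\rceil$. Put $M=T_m(W/\sigma_W)/T_m(1/\sigma_W)$, or $M=W$ if $\sigma_W=0$. Since $T_m(1/\sigma_W)\ge e^{m\sqrt\gamma}/2$,

$$
M\text{ preserves averages},\qquad \|M\tilde{\mathbf x}\|\le\sigma\|\tilde{\mathbf x}\|. \tag{2}
$$

One application of $M$ takes $O(\gamma^{-1/2})$ communication rounds.

**Assumption III.2 (Local Riemannian PŁ).** There are $x^\star\in\mathrm{St}(d,r)$, $\mu>0$ and $\delta\in(0,1/4]$ such that, with $f^\star=f(x^\star)$,

$$
0\le f(u)-f^\star\le\frac1{2\mu}\|\operatorname{grad}f(u)\|^2\qquad\text{for all }u\in\mathrm{St}(d,r)\cap\mathcal B(x^\star,\delta).
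$$

**Assumption III.3 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and the average $f$ is $C^2$. The constant $L$ is chosen large enough that $L\ge\mu$ and $L\ge\max_i\|\nabla f_i(x^\star)\|_2$.

These assumptions hold throughout. We put $\kappa=L/\mu$ and

$$
\mathcal S=\{u\in\mathrm{St}(d,r)\cap\mathcal B(x^\star,\delta/2):f(u)=f^\star\}.
$$

The hypotheses of the linear convergence theorem in [1] imply ours at each of its local minimizers, after shrinking $\delta$ if necessary. That paper also assumes $f\in C^2$ and absorbs gradient bounds into its constants. Its Riemannian gradient is normalized differently, with norm between one half and one times that of ours.

### D. A Smooth Merit Function

Following [4], define

$$
p(x)=\tfrac14\|x^\top x-I_r\|^2,\qquad A(x)=\tfrac12x(3I_r-x^\top x),\qquad h_i=f_i\circ A+10Lp,\qquad h=\frac1n\sum_ih_i .
$$

With $G=\nabla f_i(A(x))$, we have

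$$
\nabla h_i(x)=\tfrac12G(3I_r-x^\top x)-x\operatorname{sym}(x^\top G)+10L\,x(x^\top x-I_r).
$$

This takes one local gradient and a few matrix products.

**Proposition III.4.** *Let $\ell=50L$ and $\nu=\mu/4$.*

1. *Each $\nabla h_i$ is $\ell$-Lipschitz on $\mathcal B(x^\star,1/4)$.*
2. *On $\mathcal B(x^\star,\delta/2)$ we have $0\le h-f^\star\le\|\nabla h\|^2/(2\nu)$, and $h=f^\star$ exactly on $\mathcal S$.*
3. *On $\mathcal B(x^\star,\delta/4)$ we have $\nu\operatorname{dist}(x,\mathcal S)\le\|\nabla h(x)\|$.*
4. *If $\nabla^2f$ is $L_2$-Lipschitz, then $\nabla^2h$ is $C(L+L_2)$-Lipschitz on $\mathcal B(x^\star,1/4)$.*

Let $R$ be the largest number in $(0,\delta/8]$ such that

$$
\|\nabla^2h(x)-\nabla^2h(x')\|\le\sigma\mu\quad\text{whenever }x,x'\in\mathcal B(x^\star,\delta/4)\text{ and }\|x-x'\|\le R. \tag{3}
$$

It exists by uniform continuity. We do not assume that the Hessian is Lipschitz, but if it is, then $R\ge c\min\{\delta,\mu/(L+L_2)\}$.

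## IV. Main Results

We first describe the algorithm. We then analyze it as a feedback loop between a momentum recursion and a tracking error, and finally state the upper and lower complexity bounds.

### A. Retraction-Free Dyadic Gradient Tracking

The parameters are

$$
\alpha=\frac1{4\ell},\qquad\theta=\frac1{80\sqrt\kappa},\qquad\beta=1-2\theta,\qquad\rho=1-\frac\theta2,\qquad J=\lfloor\log_{16}(1/\theta)\rfloor .
$$

They do not depend on the network, and they satisfy

$$
\alpha\nu=8\theta^2,\qquad \theta\le16^{-J}\le16\theta,\qquad \rho^{-5\cdot2^J}\le e^{5\theta^{3/4}}\le2. \tag{4}
$$

Agent $i$ starts at $x_i^0$. Let $\Pi_i$ be the projection onto $\mathcal B(x_i^0,1/8)$, which only rescales $x-x_i^0$. Put

$$
F_i=\nabla h_i\circ\Pi_i,\qquad \mathbf F(\mathbf x)=(F_i(x_i))_i,\qquad \bar F(\mathbf x)=\frac1n\sum_iF_i(x_i).
$$

The *level* $j(k)$ of an integer $k\ge1$ is the largest $j\le J$ such that $2^j$ divides $k$. For any sequence $(s_k)$, and with $l=2^{j(k)}$, define the *prediction*

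$$
\hat s_k=\begin{cases}\frac18\,(15s_{k-l}-10s_{k-3l}+3s_{k-5l}),& j(k)<J,\\[2pt] s_{k-l},& j(k)=J.\end{cases} \tag{5}
$$

The first line is quadratic extrapolation from three earlier times, each divisible by $2l$.

> **Algorithm 1.** Input: $\mathbf x^0=(x_i^0)_i$ and integers $m_0,K_0\ge0$. Set $\mathbf y^0=M^{m_0}\mathbf F(\mathbf x^0)$.
>
> **Phase I.** For $t=0,\dots,K_0-1$:
> $$\mathbf x^{t+1}=M(\mathbf x^t-\alpha\mathbf y^t),\qquad \mathbf y^{t+1}=M\big(\mathbf y^t+\mathbf F(\mathbf x^{t+1})-\mathbf F(\mathbf x^t)\big).$$
>
> **Phase II.** Set $(\mathbf x_k,\mathbf y_k)=(\mathbf x^{K_0},\mathbf y^{K_0})$ for all $k\le0$. For $k=1,2,\dots$:
> $$\mathbf x_k=M^{j(k)+1}\big(\mathbf x_{k-1}+\beta(\mathbf x_{k-1}-\mathbf x_{k-2})-\alpha(2\mathbf y_{k-1}-\mathbf y_{k-2})\big),$$
> $$\mathbf y_k=M^{j(k)+1}\big(\hat{\mathbf y}_k+\mathbf F(\mathbf x_k)-\mathbf F(\hat{\mathbf x}_k)\big).$$

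The design of Phase II has the following explanation. Ordinary tracking makes an error proportional to the velocity. The friction of the momentum method is only of order $\theta$, so suppressing that error takes about $\log(1/\theta)$ applications of $M$ per iteration. Near a minimizer, however, the *average* gradient is almost affine, even if the local gradients are not. Thus $\hat{\mathbf y}_k$ approximates the average gradient at $\hat{\mathbf x}_k$, and only the change from $\hat{\mathbf x}_k$ to $\mathbf x_k$ has to be tracked. That change is a third difference. Extrapolation amplifies errors in the earlier values, so those values are mixed more accurately.

The extra mixing is cheap, because

$$
\sum_{k=1}^K(j(k)+1)\le K+\sum_{j\ge1}\lfloor K/2^j\rfloor\le2K .
$$

Up to iteration $K$ of Phase II, the total cost is therefore at most

$$
1+K_0+2K\ \text{ gradient rounds and }\ m_0+2K_0+4K\ \text{ applications of }M. \tag{6}
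$$

Each agent stores $O(J)$ matrices.

### B. Linear System Analysis

Define

$$
V^t=h(\bar x^t)-f^\star+\ell\|\tilde{\mathbf x}^t\|^2+\alpha\|\tilde{\mathbf y}^t\|^2 .
$$

In this subsection and the next, we assume

$$
\max_i\|x_i^0-x^\star\|\le\delta/32,\qquad V^0\le2^{-14}\mu\delta^2. \tag{7}
$$

As in [1], the merit gap, consensus error and tracking error must initially be of order $\mu\delta^2$. The tracking term can be made small with a logarithmic $m_0$, since $\|\tilde{\mathbf y}^0\|\le\sigma^{m_0}\|\mathbf F(\mathbf x^0)\|$.

By (7), $\mathcal B(x^\star,\delta/4)\subset\mathcal B(x_i^0,1/8)\subset\mathcal B(x^\star,1/4)$. Hence each $F_i$ is $\ell$-Lipschitz on the whole space, and

$$
\|\bar F(\mathbf x)-\nabla h(\bar x)\|\le\ell\|\tilde{\mathbf x}\|\qquad\text{whenever }\bar x\in\mathcal B(x^\star,\delta/4). \tag{8}
$$

So only the average iterate has to stay near the manifold. This is why $n$ does not appear in our bounds.

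**Proposition IV.1 (Safety and descent in Phase I).** *For every $t$, we have $\bar y^t=\bar F(\mathbf x^t)$, $\bar x^t\in\mathcal B(x^\star,\delta/16)$, and*

$$
V^{t+1}+\frac\alpha4\|\bar y^t\|^2\le(1-\alpha\nu)V^t. \tag{9}
$$

For Phase II, let $\mathsf D$ be the delay operator, $(\mathsf Ds)_k=s_{k-1}$, and use the weighted norm

$$
|s|_K^2=\sum_{k=-5\cdot2^J}^K\rho^{-2k}\|s_k\|^2 .
$$

Define

$$
v_k=\bar x_k-\bar x_{k-1},\qquad e_k=\bar y_k-\nabla h(\bar x_k),\qquad E=\|\mathbf y_0\|+\ell\|\tilde{\mathbf x}_0\|,
$$

$$
Z_K=\theta|v|_K+|(1-\mathsf D)^2v|_K .
$$

By (8), $\|\nabla h(\bar x_0)\|\le E$. The next two lemmas assume that, for some $x^\circ\in\mathcal S\cap\mathcal B(x^\star,\delta/8)$,

$$
\bar x_0,\dots,\bar x_K\in\mathcal B(x^\circ,R/4). \tag{10}
$$

**Lemma IV.2 (Response of the momentum recursion).** *Under (10),*

$$
Z_{K+1}\lesssim\alpha|e|_K+\sigma Z_K+\alpha E/\theta .
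$$

**Lemma IV.3 (Error of dyadic tracking).** *Under (10),*

$$
\alpha|e|_K+|\tilde{\mathbf x}|_K\lesssim\sigma Z_K+\alpha E/\theta .
$$

The gain around this loop is an absolute multiple of $\sigma$. A constant amount of mixing therefore stabilizes it for every $\kappa$.

**Theorem IV.4 (Stability of Phase II).** *If $E\le c\,\mu R\kappa^{-1/4}$, then there is $x_\infty\in\mathcal S$ such that, for all $k\ge0$,*

$$
\Big(\frac1n\sum_i\|x_{i,k}-x_\infty\|^2\Big)^{1/2}\le C\kappa^{1/4}\,\frac E\mu\,\rho^k .
$$

### C. Accelerated Linear Convergence Under the Local PŁ Condition

**Theorem IV.5 (Main theorem).** *Let Assumptions III.1–III.3 and (7) hold, and let $K_0\ge C\kappa\log(\kappa\delta/R)$. Then there is $x_\infty\in\mathcal S$ such that, for all $k\ge0$,*

$$
\Big(\frac1n\sum_i\|x_{i,k}-x_\infty\|^2\Big)^{1/2}\le\Big(1-\frac1{160\sqrt\kappa}\Big)^k\sqrt{V^0/L}.
$$

*With the smallest such $K_0$, Algorithm 1 makes the left side at most $\epsilon\sqrt{V^0/L}$ in $O(N)$ gradient rounds and $O((m_0+N)/\sqrt\gamma)$ communication rounds, where*

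$$
N=\kappa\log(\kappa\delta/R)+\sqrt\kappa\,\log(1/\epsilon).
$$

Since $x_\infty$ is a feasible minimizer, this bound controls optimality, feasibility and consensus together. If the start already satisfies the hypothesis of Theorem IV.4, Phase I can be omitted. If $R$ is unknown, one can split an iteration budget equally between the phases. This costs a factor of two in the rate once the budget exceeds twice the threshold for $K_0$.

### D. Lower Bounds

Call an algorithm *row-respecting* if every agent starts with a common matrix $x^0$ in memory and can add to its memory only:

- at no cost, any matrix whose nonzero rows are at positions where some stored matrix has a nonzero row;
- in a gradient round, $\nabla f_i$ at one stored matrix;
- in a communication round, everything stored by its neighbors.

The first rule allows linear combinations and right multiplication by arbitrary $r\times r$ matrices. The class therefore includes methods based on QR or polar retractions, DRFGT, and Algorithm 1.

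**Theorem IV.6 (Lower bounds).** *Let $\kappa$ exceed an absolute constant, and let $\gamma\in(0,1/2]$, $\epsilon\in(0,1/4]$ and $r\ge1$. For each of the values*

$$
\text{(a) }\ N=c\sqrt\kappa\log(1/\epsilon),\qquad\qquad\text{(b) }\ N=c\kappa,
$$

*there are a dimension $d$, a network, local functions and a common start $x^0\in\mathrm{St}(d,r)$ with the following properties.*

1. *Assumptions III.1–III.3 and (7) hold, with $\delta=1/4$, $m_0=0$, $R\ge c\kappa^{-2}$ and $V^0\le CL\operatorname{dist}(x^0,\mathcal S)^2$.*
2. *Every row-respecting algorithm needs at least $N$ gradient rounds and $N/(9\sqrt\gamma)$ communication rounds before any agent holds a matrix $x$ with $\operatorname{dist}(x,\mathcal S)\le\epsilon\operatorname{dist}(x^0,\mathcal S)$.*

*In case (a), $x^0$ can be taken arbitrarily close to $\mathcal S$.*

Thus both coefficients of $\log(1/\epsilon)$ in Theorem IV.5 are optimal in this class. On problems with $R\ge c\kappa^{-2}$, the transient is $O(\kappa\log\kappa)$, and case (b) shows that at most its logarithm can be removed.

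## V. Conclusion

Under the local Riemannian PŁ condition, a retraction-free decentralized method attains the same linear rates as optimal methods for strongly convex problems, although the local functions are non-convex and the minimizers may be non-isolated.

The result is local and does not improve the global sublinear guarantee of [1]. The method needs bounds on $L$, $\mu$ and $\gamma$. We have not optimized its constants or tested it numerically. Removing the logarithm in the transient and extending the lower bounds beyond row-respecting algorithms are left open here.

## Appendix

### A. Useful Lemmas and Inequalities

**Proof of Proposition III.4.** *Part 1.* We have $A(x)=x-\frac12\nabla p(x)$ and

$$
\nabla^2p(x)[\xi]=\xi x^\top x+x\xi^\top x+xx^\top\xi-\xi .
$$

The associated quadratic form is $\|\xi x^\top\|^2+\operatorname{tr}((x^\top\xi)^2)+\|x^\top\xi\|^2-\|\xi\|^2$. On $\mathcal B(x^\star,1/4)$ we have $\|x\|_2\le5/4$, so the spectrum of $\nabla^2p(x)$ lies in $[-1,4]$.

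The derivative $A'(x)=I-\frac12\nabla^2p(x)$ is therefore self-adjoint with norm at most $3/2$. It follows that $\|A(x)-x^\star\|\le3/8$ and $\|\nabla f_i(A(x))\|_2\le11L/8$. The formula for $\nabla^2p$ also gives

$$
\|(A'(x)-A'(x'))[G]\|\le\tfrac{15}4\|G\|_2\|x-x'\|.
$$

Hence $\nabla(f_i\circ A)=A'[\nabla f_i\circ A]$ has Lipschitz constant at most $(\frac94+\frac{15}4\cdot\frac{11}8)L\le8L$. The penalty adds at most $40L$.

*Part 2.* Write the polar decomposition $x=u(I+S)$, with $S$ symmetric. Then $\|S\|\le\|x-x^\star\|\le1/8$ and $\|u-x^\star\|\le\delta$. The gradient of $f\circ A$ at $u$ is $\operatorname{grad}f(u)$, which is orthogonal to $x-u=uS$. Thus $|f(A(x))-f(u)|\le4L\|S\|^2$. Also, $10p(x)=10\|S+S^2/2\|^2$ lies between $8\|S\|^2$ and $12\|S\|^2$. Therefore

$$
f(u)+4L\|S\|^2\le h(x)\le f(u)+16L\|S\|^2 .
$$

The lower bound shows that $h\ge f^\star$, with equality exactly on $\mathcal S$.

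The matrix $\nabla p(x)=u(I+S)(2S+S^2)$ is normal at $u$ and has norm at least $1.6\|S\|$. So $g=\operatorname{grad}f(u)+10L\nabla p(x)$ satisfies

$$
\|g\|^2\ge\|\operatorname{grad}f(u)\|^2+256L^2\|S\|^2,\qquad \|\nabla h(x)-g\|\le8L\|S\|\le\|g\|/2 .
$$

Assumption III.2 and $\mu\le L$ now give $h(x)-f^\star\le\|g\|^2/(2\mu)\le2\|\nabla h(x)\|^2/\mu$.

*Part 3.* We use the standard gradient flow argument (see [5]). Let $\dot z=-\nabla h(z)$ and $z(0)=x\notin\mathcal S$. While $z$ stays in $\mathcal B(x^\star,\delta/2)$, Part 2 gives

$$
-\frac d{dt}\sqrt{h(z)-f^\star}\ge\sqrt{\nu/2}\,\|\dot z\|.
$$

This part of the path therefore has length at most $\sqrt{2(h(x)-f^\star)/\nu}\le\|\nabla h(x)\|/\nu$. If the path never leaves the ball, it converges to a point of $\mathcal S$. If it leaves, its length is at least $\delta/4\ge\|x-x^\star\|$. In both cases the length is at least $\operatorname{dist}(x,\mathcal S)$.

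*Part 4.* We have

$$
\nabla^2(f\circ A)(x)[\xi]=A'(x)\nabla^2f(A(x))A'(x)\xi+A''(x)[\xi,G],\qquad G=\nabla f(A(x)).
$$

The last term is $-\frac12$ times a sum of six products of $x$, $\xi$ and $G$ or their transposes. Vary one factor at a time and apply the bounds in Part 1. The same argument applies to $\nabla^2p$. ∎

In the rest of the analysis, $x^\circ\in\mathcal S\cap\mathcal B(x^\star,\delta/8)$ and $H=\nabla^2h(x^\circ)$. Let $H^+$ be its pseudoinverse, $Q$ the orthogonal projector onto $\ker H$, and $P=I-Q$. By (3),

$$
\varphi(x)=\nabla h(x)-Hx\ \text{ is $\sigma\mu$-Lipschitz on }\mathcal B(x^\circ,R)\subset\mathcal B(x^\star,\delta/4). \tag{11}
$$

**Lemma A.1.** *The spectrum of $H$ lies in $\{0\}\cup[\nu,\ell]$. For $x\in\mathcal B(x^\circ,R/4)$,*

$$
\|Q\nabla h(x)\|\le\mu\|H^+\nabla h(x)\| .
$$

*Proof.* Expand Proposition III.4(2) to second order at $x^\circ$, along an eigenvector with eigenvalue $\lambda$. This gives $0\le\lambda\le\lambda^2/\nu$. Also $\lambda\le\ell$ by smoothness.

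Let $x'$ be a point of $\mathcal S$ nearest to $x$, and put $\xi=x-x'$. Both $x'$ and $x'+Q\xi=x-P\xi$ lie in $\mathcal B(x^\circ,R/2)$, and $\nabla h(x')=0$. By (11),

$$
\|\nabla h(x)-H\xi\|\le\sigma\mu\|\xi\|,\qquad\|\nabla h(x'+Q\xi)\|\le\sigma\mu\|\xi\| .
$$

Using Proposition III.4(3) and $\|H^+\|\le4/\mu$, we obtain

$$
\|\xi\|\le\|P\xi\|+\operatorname{dist}(x'+Q\xi,\mathcal S)\le\|H^+\nabla h(x)\|+8\sigma\|\xi\| .
$$

Hence $\|\xi\|\le2\|H^+\nabla h(x)\|$. Finally, $\|Q\nabla h(x)\|=\|Q(\nabla h(x)-H\xi)\|\le\sigma\mu\|\xi\|$. ∎

**Lemma A.2.** *For $8\theta^2\le a\le1/4$, let*

$$
\chi_a(w)=(1-w)(1-\beta w)+aw(2-w).
$$

*Neither $\chi_a(w)$ nor $1-\beta w$ vanishes for $|w|\le1/\rho$. On the circle $|w|=1/\rho$,*

$$
|\chi_a(w)|\gtrsim|1-w|\,(\theta+|1-w|^2),\qquad \theta+|1-w|^2\lesssim|1-w|\asymp|1-\beta w| .
$$

*Proof.* We have $\chi_a(w)=(1-z_+w)(1-z_-w)$, where $z_\pm=1-\theta-a\pm i\omega$ and

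$$
\omega^2=a-(\theta+a)^2\ge a-2\theta^2-2a^2\ge a/4.
$$

Direct calculation gives $|1-z_\pm|=\sqrt a$ and $|z_\pm|=\sqrt{1-2\theta-a}\le1-\theta-a/2<\rho$. Since also $\beta<\rho$, the claim about zeros follows.

Put $z=1/w$, so that $|z|=\rho\asymp1$, and let $s=|1-z|\in[\theta/2,2]$. Then $\theta+s^2\le4s$. Also $|z-\beta|\ge3\theta/2$, and $|z-\beta|$ differs from $s$ by at most $2\theta$. This proves the second estimate.

For the first estimate, both distances $|z-z_\pm|$ are at least $(\theta+a)/2$, and one of them is at least $\omega\ge\sqrt a/2$. If $s\le2\sqrt a$, their product is at least $s(\theta+s^2)/32$. If $s>2\sqrt a$, each is at least $s/2$, so their product is at least $s^2/4\ge s(\theta+s^2)/16$. ∎

We also use the following consequence of Parseval's identity. Suppose a rational function $\mathcal G$ has no pole in $|w|\le1/\rho$, and $s_k=0$ for $k<0$. Then

$$
|\mathcal G(\mathsf D)s|_K\le\max_{|w|=1/\rho}|\mathcal G(w)|\cdot|s|_K. \tag{12}
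$$

Indeed, by causality we may set $s_k=0$ for $k>K$, and then apply Parseval's identity to $\sum_ks_kw^k$ on the circle.

### B. Proofs in Section IV-B

**Proof of Proposition IV.1.** The identity $\bar y^t=\bar F(\mathbf x^t)$ follows by telescoping, and $\bar x^{t+1}=\bar x^t-\alpha\bar y^t$. By (2),

$$
\|\tilde{\mathbf x}^{t+1}\|\le\sigma(\|\tilde{\mathbf x}^t\|+\alpha\|\tilde{\mathbf y}^t\|),
$$

$$
\|\tilde{\mathbf y}^{t+1}\|\le\sigma\big(\|\tilde{\mathbf y}^t\|+\ell(\alpha\|\bar y^t\|+\|\tilde{\mathbf x}^{t+1}\|+\|\tilde{\mathbf x}^t\|)\big).
$$

Put $\Xi^t=\ell\|\tilde{\mathbf x}^t\|^2+\alpha\|\tilde{\mathbf y}^t\|^2$. Since $\alpha\ell=1/4$ and $\sigma\le1/32$, these bounds give $\Xi^{t+1}\le\frac18(\Xi^t+\alpha\|\bar y^t\|^2)$.

Suppose that $\bar x^0,\dots,\bar x^t\in\mathcal B(x^\star,\delta/16)$ and that (9) holds before time $t$. Then $\|\tilde{\mathbf x}^t\|\le\sqrt{V^0/\ell}\le\delta/128$. By (8), $\alpha\|\bar y^t\|\le\frac14(\delta/16+\delta/128)$, so $\bar x^{t+1}\in\mathcal B(x^\star,\delta/4)$ and $V^{t+1}\ge0$. Smoothness gives

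$$
h(\bar x^{t+1})\le h(\bar x^t)-\frac\alpha2\|\nabla h(\bar x^t)\|^2-\frac{3\alpha}8\|\bar y^t\|^2+\frac\alpha2\|\bar y^t-\nabla h(\bar x^t)\|^2 .
$$

By (8), the last term is at most $\Xi^t/8$. Adding the bound on $\Xi^{t+1}$ and using the PŁ inequality for $h$ proves (9) at time $t$.

Summing (9) with weights gives $\frac\alpha4\sum_{s\le t}(1-\alpha\nu)^{-s-1}\|\bar y^s\|^2\le V^0$. By Cauchy–Schwarz and (7),

$$
\sum_{s\le t}\alpha\|\bar y^s\|\le2\sqrt{V^0/\nu}\le\delta/32.
$$

Thus $\bar x^{t+1}\in\mathcal B(x^\star,\delta/16)$, which closes the induction. ∎

**Proof of Lemma IV.2.** For $0\le k\le K$, put $g_k=\nabla h(\bar x_k)$. Define

$$
\varepsilon_0=e_0-g_0,\qquad\psi_0=g_0,
$$

$$
\varepsilon_k=2e_k-e_{k-1},\qquad\psi_k=\varphi(\bar x_k)-\varphi(\bar x_{k-1})\qquad(1\le k\le K).
$$

Extend $g$, $\varepsilon$ and $\psi$ by zero to $k<0$, and recall that $v_k=0$ for $k\le0$. Averaging the update of $\mathbf x_k$ and using the definition of $\varphi$ gives

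$$
(1-\beta\mathsf D)v=-\alpha\mathsf D\big((2-\mathsf D)g+\varepsilon\big),\qquad(1-\mathsf D)g=Hv+\psi. \tag{13}
$$

The first identity holds through index $K+1$, and the second through index $K$. Eliminating $g$ and $v$ in turn yields, on the same respective ranges,

$$
\chi_{\alpha H}(\mathsf D)v=-\alpha\mathsf D\big((2-\mathsf D)\psi+(1-\mathsf D)\varepsilon\big), \tag{14}
$$

$$
\chi_{\alpha H}(\mathsf D)g=(1-\beta\mathsf D)\psi-\alpha H\mathsf D\varepsilon. \tag{15}
$$

Put $\Gamma=|\varepsilon|_K+|\psi|_K/\theta$. We treat the range and the kernel of $H$ separately.

*Range.* By Lemma A.1 and (4), every nonzero eigenvalue $a$ of $\alpha H$ lies in $[8\theta^2,1/4]$. On the circle $|w|=1/\rho$, Lemma A.2 gives

$$
\frac{(\theta+|1-w|^2)|1-w|}{|\chi_a|}\lesssim1,\qquad\frac{\theta+|1-w|^2}{|\chi_a|}\lesssim\frac1\theta,\qquad\frac{|1-\beta w|}{|\chi_a|}\lesssim\frac1\theta,\qquad\frac1{|\chi_a|}\lesssim\frac1{\theta^2}.
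$$

Apply (12) on each eigenspace. The right side of (14) has a factor $\mathsf D$, so it uses $\psi$ and $\varepsilon$ only through index $K$. The first two bounds give

$$
\theta|Pv|_{K+1}+|(1-\mathsf D)^2Pv|_{K+1}\lesssim\alpha\Gamma .
$$

Multiplying (15) by $H^+$ and using the last two bounds gives

$$
|H^+g|_K\lesssim\frac{|\psi|_K}{\mu\theta}+\frac\alpha{\theta^2}|\varepsilon|_K\lesssim\frac\Gamma\mu .
$$

*Kernel.* Lemma A.1 now yields $|Qg|_K\lesssim\Gamma$. Apply $Q$ to the first identity in (13). Since $\theta+|1-w|^2\lesssim|1-\beta w|$, inequality (12) gives

$$
\theta|Qv|_{K+1}+|(1-\mathsf D)^2Qv|_{K+1}\lesssim\alpha(|Qg|_K+|\varepsilon|_K)\lesssim\alpha\Gamma .
$$

Thus $Z_{K+1}\lesssim\alpha\Gamma$. Finally, $|\varepsilon|_K\lesssim|e|_K+E$, and (11) gives $|\psi|_K\le E+\sigma\mu|v|_K$. Since $\alpha\mu=32\theta^2$, the lemma follows. ∎

**Proof of Lemma IV.3.** We omit the subscript $K$. Assign level $J+1$ to the indices $k\le0$. Let $|s|_{(j)}$ and $|s|_{\ge j}$ be the weighted norm restricted to indices of level $j$ and of level at least $j$, respectively. By (4), a delay of at most $5\cdot2^J$ steps increases these norms by a factor of at most two.

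*Step 1: predictions.* If $j(k)=j<J$, the three indices in (5) have level at least $j+1$. The absolute values of the coefficients sum to $7/2$. Hence

$$
|\hat s|_{(j)}\le7|s|_{\ge j+1}\quad(j<J),\qquad|\hat s|_{(J)}\le2|s|. \tag{16}
$$

Next, use the identity

$$
1-\tfrac18(15w-10w^3+3w^5)=(1-w)^3\big(1+\tfrac98w+\tfrac38w^2\big)
$$

with $w=\mathsf D^l$ and $l=2^j$. Since $1-\mathsf D^l=(1+\mathsf D+\dots+\mathsf D^{l-1})(1-\mathsf D)$, it expresses $\bar x_k-\hat{\bar x}_k$ as a combination of delayed values of $(1-\mathsf D)^2v$. The delays are less than $5l$, and the coefficients are nonnegative with sum $\frac52l^3$. At level $J$, the difference is a sum of $2^J$ velocities. Therefore

$$
|\bar x-\hat{\bar x}|_{(j)}\lesssim8^j|(1-\mathsf D)^2v|\quad(j<J),\qquad|\bar x-\hat{\bar x}|_{(J)}\lesssim2^J|v|. \tag{17}
$$

*Step 2: disagreement.* Let $U=|\tilde{\mathbf x}|+\alpha|\tilde{\mathbf y}|$. The indices $k\le0$ contribute at most a constant times $2^J\alpha E$ to $U$. For $j\le J$, the updates, (2), (16) and the Lipschitz continuity of the $F_i$ give

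$$
|\tilde{\mathbf x}|_{(j)}\lesssim\sigma^{j+1}U,\qquad\alpha|\tilde{\mathbf y}|_{(j)}\lesssim\sigma^{j+1}\big(U+|\bar x-\hat{\bar x}|_{(j)}\big).
$$

Summing over the levels and using (17), we get

$$
U\lesssim2^J\alpha E+\sigma U+\sigma\sum_{j<J}(8\sigma)^j|(1-\mathsf D)^2v|+\sigma(2\sigma)^J|v| .
$$

Here $8\sigma\le1/4$ and $(2\sigma)^J\le16^{-J}\le16\theta$. For sufficiently small $\sigma$, the term $\sigma U$ can be absorbed into the left side. Thus

$$
U\lesssim\sigma Z+2^J\alpha E,\qquad|\tilde{\mathbf x}|_{\ge j}\lesssim\sigma^{j+1}U+2^J\alpha E\quad(j\le J). \tag{18}
$$

*Step 3: error in the average.* Telescoping along the multiples of $2^J$ gives $\bar y_k=\bar F(\mathbf x_k)$ at every index of level at least $J$. By (8),

$$
|e|_{\ge J}\le\ell|\tilde{\mathbf x}|_{\ge J}.
$$

Now let $j(k)=j<J$. By (10), $\hat{\bar x}_k\in\mathcal B(x^\circ,7R/8)$, so (8) and (11) apply at this point. Write $\varphi_k=\varphi(\bar x_k)$. Prediction commutes with the linear map $H$, so averaging the update of $\mathbf y_k$ gives

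$$
e_k=\hat e_k+\big[\hat\varphi_k-\varphi(\hat{\bar x}_k)\big]+\big[\bar F(\mathbf x_k)-\nabla h(\bar x_k)\big]-\big[\bar F(\hat{\mathbf x}_k)-\nabla h(\hat{\bar x}_k)\big].
$$

The coefficients in (5) sum to one. Hence (11) bounds the first bracket by a constant times $\sigma\mu\sum_{0\le m<5\cdot2^j}\|v_{k-m}\|$. The other two brackets are bounded by (8). With (16), this yields

$$
|e|_{\ge j}\le8|e|_{\ge j+1}+8\ell|\tilde{\mathbf x}|_{\ge j}+b_j,\qquad\text{where }\ 0\le b_j\lesssim\sigma\mu2^j|v| .
$$

Unroll this recursion from $j=0$ to $j=J$ and use (18):

$$
\alpha|e|\lesssim\sum_{j=0}^J8^j\big(\sigma\theta^22^j|v|+\sigma^{j+1}U+2^J\alpha E\big)\lesssim16^J\sigma\theta^2|v|+\sigma U+16^J\alpha E .
$$

Since $16^J\le1/\theta$, this bound and (18) prove the lemma. ∎

**Proof of Theorem IV.4.** Let $x^\circ$ be a point of $\mathcal S$ nearest to $\bar x_0$. By Propositions III.4(3) and IV.1, $\|\bar x_0-x^\circ\|\le\min\{E/\nu,\delta/16\}$. So $x^\circ\in\mathcal B(x^\star,\delta/8)$, and $\|\bar x_0-x^\circ\|\le R/8$ if $c$ is small.

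Suppose that (10) holds for some $K$. Lemmas IV.2 and IV.3 give $Z_{K+1}\lesssim\sigma Z_K+\alpha E/\theta$. Since $Z_K\le Z_{K+1}$, for sufficiently small $\sigma$ we obtain

$$
Z_{K+1}\lesssim\alpha E/\theta,\qquad|v|_{K+1}\lesssim\alpha E/\theta^2\lesssim E/\mu .
$$

This is the last restriction on $\sigma$. By Cauchy–Schwarz, for $0\le k\le K$,

$$
\sum_{m=k+1}^{K+1}\|v_m\|\lesssim\rho^k\theta^{-1/2}E/\mu\lesssim\rho^k\kappa^{1/4}E/\mu. \tag{19}
$$

For $k=0$ and $c$ small, the sum is at most $R/8$. Thus (10) holds for $K+1$, and by induction for all $K$.

By (19), $\bar x_k$ converges to a limit $x_\infty$ at the claimed rate. Lemma IV.3 gives

$$
\|\tilde{\mathbf x}_k\|+\alpha\|e_k\|\lesssim\rho^k\alpha E/\theta\lesssim\rho^kE/\mu.
$$

This bounds the disagreement and shows that $\bar y_k\to\nabla h(x_\infty)$. Passing to the limit in $v_k=\beta v_{k-1}-\alpha(2\bar y_{k-1}-\bar y_{k-2})$ gives $\nabla h(x_\infty)=0$. By Proposition III.4(2), $x_\infty\in\mathcal S$. ∎

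### C. Proofs in Section IV-C

**Proof of Theorem IV.5.** Inequality (9), applied to one further step of the Phase I recursion, gives $\alpha\|\bar y^{K_0}\|^2\le4V^{K_0}$. Therefore

$$
E\lesssim\sqrt{LV^{K_0}}\le\zeta\sqrt{LV^0},\qquad\text{where }\ \zeta=\Big(1-\frac1{800\kappa}\Big)^{K_0/2}.
$$

By (7), the hypothesis of Theorem IV.4 holds once $\zeta\le c\kappa^{-3/4}R/\delta$. The error is then at most $C\kappa^{5/4}\zeta\rho^k\sqrt{V^0/L}$. Since $\delta/R\ge8$, the stated choice of $K_0$ ensures both this hypothesis and $C\kappa^{5/4}\zeta\le1$. The round counts follow from (6). ∎

### D. Proofs in Section IV-D

**Proof of Theorem IV.6.** We split a chain function across a path, as in [15]. Case (a) uses Nesterov's quadratic chain [23]. Case (b) uses a variant of the non-convex chain in [24], in the spirit of the PŁ lower bounds [8], [9].

*The network.* Let $n\ge2$ be the largest integer with $\sin^2(\pi/2n)\ge\gamma$. Let $\Lambda$ be the Laplacian of the path on $n$ vertices, and put

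$$
W=I-\frac{\gamma}{4\sin^2(\pi/2n)}\Lambda .
$$

This matrix is doubly stochastic and positive semidefinite, and its gap is $\gamma$. Maximality of $n$ gives $n+1>\gamma^{-1/2}$. The first $\lceil n/3\rceil$ agents and the last $\lceil n/3\rceil$ agents form disjoint groups at distance at least $(n-1)/3\ge1/(9\sqrt\gamma)$.

*The chains.* For even $m$ and $u\in\mathbb R^m$, with $u_0=1$, let

$$
q(u)=\frac12\sum_{j=1}^m(u_j-u_{j-1})^2+\sum_{j=1}^m\Phi_j(u_j).
$$

In both cases we will have $\Phi_j'(0)=0$ and $|\Phi_j''|\le3$. The unique minimizer will be $u_j^*=\lambda^j$ for some $\lambda\in[1/2,1]$, and

$$
q(u)-q(u^*)\le\frac\kappa{40}\|\nabla q(u)\|^2\ \text{ for all }u,\qquad\lambda^{m/2}>2\epsilon. \tag{20}
$$

*Case (a).* Let $a=20/\kappa$, and let $\lambda\in(0,1)$ solve $(1-\lambda)^2=a\lambda$. Put $\Phi_j(s)=as^2/2$ for $j<m$, and $\Phi_m(s)=(a+1-\lambda)s^2/2$. Substitution shows that $(\lambda^j)_j$ is stationary. The function $q$ is $a$-strongly convex, which gives the first part of (20). Since $\log(1/\lambda)\le\lambda^{-1/2}-\lambda^{1/2}=\sqrt a$, the second part holds with

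$$
\frac m2=\Big\lfloor\frac{\log(1/(2\epsilon))}{2\sqrt a}\Big\rfloor\ge c\sqrt\kappa\log(1/\epsilon).
$$

*Case (b).* Put $\Phi_j(s)=\int_1^s\phi$, where $\phi(s)=s^2(s-1)/(1+s^2)$. Then $|\phi'|\le3$, $\phi''$ is bounded, and $u^*=\mathbf 1$, so $\lambda=1$. Moreover,

$$
0\le q(u)\le\tfrac72\|u-\mathbf 1\|^2,\qquad\langle\nabla q(u),u-\mathbf 1\rangle\ge\sum_j\frac{u_j^2}{1+u_j^2}(u_j-1)^2 .
$$

The last sum is at least $\frac15\|u-\mathbf 1\|^2$ if all $u_j\ge1/2$. It is always at least $\frac15\|u-\mathbf 1\|^2-\frac9{20}m$. Hence $q\lesssim\|\nabla q\|^2$ if all $u_j\ge1/2$ or if $\|u-\mathbf 1\|^2\ge5m$.

In the remaining case, $q(u)\lesssim m$ and some $u_j<1/2$. We claim that $\|\nabla q(u)\|>10^{-4}$. Suppose not, and put $s_k=u_{k-1}-u_k$ and $s_{m+1}=0$. Since $\partial_kq=s_{k+1}-s_k+\phi(u_k)$,

$$
s_{k+1}\ge s_k-\phi(u_k)-10^{-4}\qquad(1\le k\le m).
$$

Let $j$ be the first index with $u_j<1/2$, so that $s_j>0$. Either $s_j\ge1/4$, or $u_j\in(1/4,1/2)$ and $-\phi(u_j)\ge1/34$. In both cases $s_{j+1}\ge1/34-10^{-4}$. Because $\phi\le0$ on $(-\infty,1]$, the drops $s_{j+1},\dots,s_{j+101}$ are all at least $1/60$, as far as they are defined. If the chain extends that far, then $u_{j+100}<-1$. From there on $-\phi\ge1$, so the drops increase. Thus every drop after $s_j$ is positive, contradicting $s_{m+1}=0$.

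We have shown that $q\lesssim m\|\nabla q\|^2$ everywhere. So (20) holds for some even $m$ with $c\kappa\le m\le\kappa$.

*Embedding in the manifold.* Call $\frac12(u_j-u_{j-1})^2$ *link $j$*. Every agent receives $\sum_j\Phi_j$. Agents in the first group also receive the odd links, and agents in the last group the even links, each multiplied by $n/\lceil n/3\rceil\le3$. The resulting functions $q_i$ have average $q$ and $9$-Lipschitz gradients.

Let $d=r+m$, and let $u(x)$ consist of the last $m$ entries of the first column of $x$. For a scale $\tau>0$, put

$$
f_i(x)=\frac{L\tau^2}{10}\,q_i\big(u(x)/\tau\big),\qquad x^0=\begin{bmatrix}I_r\\0\end{bmatrix}.
$$

Let $x^\star$ be $x^0$ with its first column replaced by $(\sqrt{1-\tau^2\|u^*\|^2},0,\dots,0,\tau u^*)^\top$. Every point of $\mathcal S$ has $u(x)=\tau u^*$. Hence

$$
\tau/2\le\tau\|u^*\|\le\operatorname{dist}(x^0,\mathcal S)\le\|x^0-x^\star\|\le\sqrt2\,\tau\|u^*\|. \tag{21}
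$$

Choose $\tau$ so that $\tau\|u^*\|\le c\kappa^{-1/2}$. In case (b) take $\tau=c/\kappa$, and in case (a) take any sufficiently small $\tau$.

We now check the assumptions. Since $\|\nabla f_i(x^0)\|\le L\tau$, inequality (21) gives Assumption III.3. On $\mathcal B(x^\star,1/4)$, the bottom $m\times r$ block of $x$ has spectral norm at most $1/2$. The gradient $\nabla f$ is supported on this block, so for feasible $x$ in the ball,

$$
\|\operatorname{grad}f(x)\|^2\ge\|(I-xx^\top)\nabla f(x)\|^2\ge\tfrac34\|\nabla f(x)\|^2 .
$$

By (20), $f-f^\star\le\|\nabla f\|^2/(4\mu)$, so Assumption III.2 holds with $\delta=1/4$. Smoothness of $h$, the bound $\|\mathbf y^0\|\le L\tau$ and (21) give $V^0\lesssim L\operatorname{dist}(x^0,\mathcal S)^2$, and (7) follows. The Hessian of $f$ is constant in case (a) and $CL\kappa$-Lipschitz in case (b). Proposition III.4(4) therefore gives $R\ge c\kappa^{-2}$.

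*Counting rounds.* Define the *progress* of an agent as the largest $j$ such that row $r+j$ is nonzero in one of its stored matrices, or zero if there is no such row. Local operations do not increase progress. Since $\Phi_j'(0)=0$, a gradient evaluation increases it by at most one, and raises it from $j-1$ to $j$ only at an agent holding link $j$. Consecutive links belong to opposite groups. Reaching progress $m/2+1$ therefore takes at least $m/2$ gradient rounds and $(m/2)/(9\sqrt\gamma)$ communication rounds.

Before that time, the last $m/2$ entries of $u(x)$ vanish for every stored matrix $x$. By (20) and (21),

$$
\operatorname{dist}(x,\mathcal S)\ge\frac{\tau\lambda^{m/2}\|u^*\|}{\sqrt2}\ge\frac{\lambda^{m/2}}2\operatorname{dist}(x^0,\mathcal S)>\epsilon\operatorname{dist}(x^0,\mathcal S).
$$

This proves both cases. ∎
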